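# One Importance Weight Is Enough for Generalization in Gibbs-Stationary Markov Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Harel, Wolanowsky, Vardi, Srebro and Soudry (2025), which bounds the generalization gap of any Markov training process with a Gibbs stationary distribution, independently of the training time. The existing argument applies a generalized second law of thermodynamics to two divergences and inserts the results into two PAC-Bayes theorems. We instead give each run an importance weight, determined by its starting point. This yields one exponential inequality, from which both parts of the theorem follow by the inequalities of Markov and Jensen. The only concentration tool is Hoeffding's lemma. The conclusion is slightly stronger than the original. In particular, the single-run bound involves the potential at the initialization actually drawn, in place of its essential supremum.

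## 1 Introduction

A basic question about noisy training is whether running it for longer can cause overfitting. Harel et al. [7] gave a general answer. Suppose that training is a Markov process with a stationary distribution proportional to $e^{-\Psi}\,d\nu$, where $\Psi\ge0$ may depend on the $N$ training samples and $\nu$ does not. If the process starts from $\nu$, its expected generalization gap at every time is at most about $\sqrt{\mathbb E_\nu\Psi/(2N)}$. Their Theorem 2.7 also covers data-dependent initializations and single runs.

In Section 2 we prove that theorem in full, without using any lemma of [7] or any PAC-Bayes theorem. In Section 3 we specialize to continuous Langevin dynamics (CLD) and record some by-products. Section 4 compares the proof with earlier ones and credits its ingredients, and Section 5 discusses limitations.

The idea is to keep the starting point $h_0$ in the calculation, whereas earlier proofs study the marginal distribution of the iterate $h_t$. If $h_0\sim\nu$, weighting each run by $e^{-\Psi(h_0)}$ makes the process stationary. So for every $g\ge0$,

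$$
\mathbb E\big[e^{-\Psi(h_0)}g(h_t)\big]=\int g\,e^{-\Psi}\,d\nu\le\int g\,d\nu .
$$

The equality is familiar from importance sampling and statistical physics [10, 5, 14]. The dynamics no longer appear on the right, so what remains is a concentration bound for a fixed predictor.

## 2 A Direct Proof for General Markov Processes

We need one lemma about the process (Section 2.1) and one about the sample (Section 2.2). As usual, functions, densities and kernels are taken to be jointly measurable in the state and the data.

### 2.1 Reweighting a Markov Process

Let $(h_t)_{t\ge0}$ be a time-invariant Markov process on $\mathcal H$, in discrete or continuous time, with $h_0\sim p_0$ and transition kernels $P_t$. Write $P_tg(h)=\int g(h')\,P_t(h,dh')$.

A distribution $p_\infty$ is **Gibbs** with respect to a distribution $\nu$, with **potential** $\Psi:\mathcal H\to[0,\infty)$, if $dp_\infty\propto e^{-\Psi}d\nu$. Such a distribution is **stationary** exactly when

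$$
\int (P_tg)\,e^{-\Psi}\,d\nu=\int g\,e^{-\Psi}\,d\nu\qquad\text{for all } t\ge 0 \text{ and } g\ge0. \tag{1}
$$

**Definition 2.1 (Initial cost).** If $p_0$ has a density $r$ with respect to $\nu$, the initial cost of a run is

$$
W=\ln r(h_0)+\Psi(h_0).
$$

If there is no such density, $W=+\infty$.

By definition, $\mathrm{KL}(p_0\|\nu)$ is the mean of $\ln r(h_0)$ and $D_\infty(p_0\|\nu)$ is its essential supremum. Both are $+\infty$ when there is no density. Hence

$$
\mathbb EW=\mathrm{KL}(p_0\|\nu)+\mathbb E\Psi(h_0),
\qquad
W\le D_\infty(p_0\|\nu)+\operatorname{ess\,sup}_{p_0}\Psi\quad\text{a.s.} \tag{2}
$$

The negative part of $W$ is integrable, since $r\ln r\ge-1/e$ and $\Psi\ge 0$.

**Lemma 2.2 (Reweighting).** *If (1) holds, then for every $t\ge0$ and $g\ge0$,*

$$
\mathbb E\big[e^{-W}g(h_t)\big]\le\int g\,e^{-\Psi}\,d\nu\le\int g\,d\nu .
$$

*Proof.* If $p_0$ has no density, the left side is zero. Otherwise, condition on $h_0$. The factor $1/r$ in $e^{-W}$ cancels the density of $h_0$, so

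$$
\mathbb E\big[e^{-W}g(h_t)\big]
=\int_{\{r>0\}}(P_tg)\,e^{-\Psi}\,d\nu
\overset{(1)}{\le}\int g\,e^{-\Psi}\,d\nu
\le\int g\,d\nu .\qquad\blacksquare
$$

### 2.2 From Reweighting to Generalization

The second lemma concerns only an average of bounded variables. Its statement is known, as a consequence of [11] and Pinsker's inequality. We prove it directly.

**Lemma 2.3.** *Let $X$ be the average of $N\ge4$ i.i.d. $[0,1]$-valued variables with mean $\mu$. Then $\mathbb E\,e^{2N(X-\mu)^2}\le2\sqrt N$.*

*Proof.* Hoeffding's lemma (see Appendix A) gives $\mathbb E\,e^{\lambda(X-\mu)-\lambda^2/(8N)}\le1$ for all $\lambda\in\mathbb R$. Put $\lambda=4N(u-\mu)$ and complete the square:

$$
\mathbb E\Big[e^{2N(X-\mu)^2}\,e^{-2N(X-u)^2}\Big]\le1\qquad\text{for every }u\in[0,1]. \tag{3}
$$

Since $1/\sqrt N\le1/2$, the interval $[0,1]$ contains an interval of length $1/\sqrt N$ with endpoint $X$. By Jensen's inequality and $e^2<8$,

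$$
\int_0^1e^{-2N(X-u)^2}du\ \ge\ \frac1{\sqrt N}\int_0^1e^{-2v^2}dv\ \ge\ \frac{e^{-2/3}}{\sqrt N}\ \ge\ \frac1{2\sqrt N}.
$$

Integrating (3) over $u\in[0,1]$ proves the lemma. $\blacksquare$

**The learning problem.** Let $D$ be a distribution on $\mathcal Z$, let $f:\mathcal H\times\mathcal Z\to[0,1]$, and let $S=(z_1,\dots,z_N)\sim D^N$. The population error, empirical error and gap of a predictor $h$ are

$$
E_D(h)=\mathbb E_{z\sim D}f(h,z),\qquad E_S(h)=\frac1N\sum_{i=1}^Nf(h,z_i),\qquad \Delta_S(h)=E_D(h)-E_S(h).
$$

The initial distribution, the kernels and the potential may now all depend on $S$, and $W$ is defined from them as before.

> **Theorem 2.4.** Let $N\ge4$ and $\delta\in(0,1)$, and let $\nu$ be a distribution on $\mathcal H$ that does not depend on $S$. Suppose that, given $S$, the process $(h_t)$ is time-invariant Markov, starts from $p_0(\cdot;S)$, and has a stationary distribution that is Gibbs with respect to $\nu$ with potential $\Psi_S\ge0$. Then:
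>
> 1. With probability at least $1-\delta$ over $S$, for all $t\ge0$,
> $$
> \mathbb E\big[|\Delta_S(h_t)|\,\big|\,S\big]\le\sqrt{\frac{\mathrm{KL}(p_0(\cdot;S)\|\nu)+\mathbb E[\Psi_S(h_0)\mid S]+\ln(2\sqrt N/\delta)}{2N}} .
> $$
>
> 2. For each $t\ge0$, with probability at least $1-\delta$ over $S$ and the run,
> $$
> |\Delta_S(h_t)|\le\sqrt{\frac{W+\ln(2\sqrt N/\delta)}{2N}}\le\sqrt{\frac{D_\infty(p_0(\cdot;S)\|\nu)+\operatorname{ess\,sup}_{p_0(\cdot;S)}\Psi_S+\ln(2\sqrt N/\delta)}{2N}} .
> $$

*Proof.* Define

$$
M_S=\frac1{2\sqrt N}\int e^{2N\Delta_S(h)^2}d\nu(h),
\qquad
Y_t=2N\Delta_S(h_t)^2-W-\ln(2\sqrt N).
$$

Apply Lemma 2.2 for each fixed $S$, with $g=e^{2N\Delta_S^2}$. Apply Lemma 2.3 for each fixed $h$, with $X=E_S(h)$, and integrate over $h\sim\nu$. These give, respectively,

$$
\mathbb E\big[e^{Y_t}\,\big|\,S\big]\le M_S
\qquad\text{and}\qquad
\mathbb EM_S\le1. \tag{4}
$$

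*Part 1.* By Markov's inequality, $M_S\le1/\delta$ with probability at least $1-\delta$. Fix such an $S$. We may assume $\mathbb E[W\mid S]<\infty$, since otherwise the bound is infinite by (2). Jensen's inequality and (4) give $\mathbb E[Y_t\mid S]\le\ln(1/\delta)$ for every $t$. Therefore

$$
2N\Big(\mathbb E\big[|\Delta_S(h_t)|\,\big|\,S\big]\Big)^2\le2N\,\mathbb E\big[\Delta_S(h_t)^2\,\big|\,S\big]\le\mathbb E[W\mid S]+\ln(2\sqrt N/\delta),
$$

which is the claim by (2).

*Part 2.* By (4), $\mathbb Ee^{Y_t}\le1$. By Markov's inequality, $Y_t\le\ln(1/\delta)$ with probability at least $1-\delta$. On this event

$$
0\le2N\Delta_S(h_t)^2\le W+\ln(2\sqrt N/\delta),
$$

which is the first inequality. The second follows from (2). $\blacksquare$

*Remark 2.5 (The original statement).* Theorem 2.7 of [7] has the same hypotheses, with $N\ge8$. It asserts part 1 and the outer inequality of part 2, without the absolute values and with $\ln(N/\delta)$ in place of $\ln(2\sqrt N/\delta)$. Since $2\sqrt N\le N$ for $N\ge4$, it follows from Theorem 2.4.

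*Remark 2.6.* The dynamics enter only through (1), so neither reversibility nor ergodicity is needed. Discrete and continuous time are handled together, and $p_0$ may vanish on a set of positive $\nu$-measure.

## 3 Special Case: Langevin Dynamics

Let $L_S\ge0$ be a twice continuously differentiable training loss, which may differ from $E_S$, and let $\beta>0$. We consider the two models treated in [7].

**Reflected CLD.** The parameters stay in a box $\Theta\subset\mathbb R^d$, the base distribution is $\nu=\mathrm{Uniform}(\Theta)$, and

$$
d\theta_t=-\nabla L_S(\theta_t)\,dt+\sqrt{2/\beta}\,dB_t+dR_t ,
$$

where $B_t$ is a standard Brownian motion and $R_t$ is normal reflection at the boundary.

**CLD with weight decay.** Here $\nu=\mathcal N(0,\lambda^{-1}I_d)$ for some $\lambda>0$, and

$$
d\theta_t=-\nabla L_S(\theta_t)\,dt-\lambda\beta^{-1}\theta_t\,dt+\sqrt{2/\beta}\,dB_t .
$$

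In both models, the distribution proportional to $e^{-\beta L_S}d\nu$ is stationary (see [7, Appendix H] and [18, Section 3]). We quote this standard fact only to check that the examples satisfy the hypothesis of Theorem 2.4.

**Corollary 3.1.** *In either model, let $\theta_0\sim\nu$, $N\ge4$, $\delta\in(0,1)$ and $t\ge0$. Each of the following holds with probability at least $1-\delta$, the first over $S$ and the second over $S$ and the run:*

$$
\mathbb E\big[|\Delta_S(\theta_t)|\,\big|\,S\big]\le\sqrt{\frac{\beta\,\mathbb E[L_S(\theta_0)\mid S]+\ln(2\sqrt N/\delta)}{2N}},
$$

$$
|\Delta_S(\theta_t)|\le\sqrt{\frac{\beta L_S(\theta_0)+\ln(2\sqrt N/\delta)}{2N}} . \tag{5}
$$

*Proof.* Apply Theorem 2.4 with $p_0=\nu$ and $\Psi_S=\beta L_S$, so that $W=\beta L_S(\theta_0)$. $\blacksquare$

### 3.1 Interpreting the Single-Run Bound

The counterpart of (5) in [7, Corollary 3.1] contains $\operatorname{ess\,sup}_{p_0}L_S$. This is infinite for an unbounded continuous loss under Gaussian initialization, and the remedy suggested there is to clip the loss. The right side of (5) is finite without clipping. It is computed by evaluating the training loss once, before training starts.

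### 3.2 Extensions and By-Products

None of the following is needed for Theorem 2.4.

**Subtracting the final potential.** Apply the first inequality of Lemma 2.2 to $ge^{\Psi}$. This gives $\mathbb E[e^{-W+\Psi(h_t)}g(h_t)]\le\int g\,d\nu$, so the proof of part 2 works with $W-\Psi_S(h_t)$ in place of $W$. In (5), we may thus replace $L_S(\theta_0)$ by the observed decrease $L_S(\theta_0)-L_S(\theta_t)$.

**Fast rates.** Let $\mathrm{kl}(a\|b)$ be the KL divergence between Bernoulli distributions with means $a$ and $b$. For $X$ as in Lemma 2.3 and $N\ge8$, Maurer [11, Eq. (1)] proved that $\mathbb E\,e^{N\mathrm{kl}(X\|\mu)}\le2\sqrt N$. Using this in place of Lemma 2.3 gives (4) with $\mathrm{kl}(E_S\|E_D)$ in place of $2\Delta_S^2$. Since $\mathrm{kl}$ is jointly convex, the same proof yields both $\mathrm{kl}$ inequalities of [7, Theorem B.4].

**Divergence bounds.** Suppose $p_0\ll\nu$, and let $p_t$ be the distribution of $h_t$. Taking indicator functions in Lemma 2.2 shows that $p_t\ll\nu$ and $D_\infty(p_t\|\nu)\le\operatorname{ess\,sup}W$. Taking $g=e^{\Psi}\,dp_t/d\nu$ in its first inequality and applying Jensen's inequality gives

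$$
\mathrm{KL}(p_t\|\nu)+\mathbb E\Psi(h_t)\le\mathbb EW .
$$

By (2), these imply the key divergence bounds of [7, Corollary 2.5].

**Moment bounds.** Let $\alpha>1$, $q=\alpha/(\alpha-1)$, $\phi\ge0$ and $p_0=\nu$. Write $\phi(h_t)=e^{W/q}\cdot e^{-W/q}\phi(h_t)$. Hölder's inequality and Lemma 2.2 give

$$
\mathbb E\phi(h_t)\le\big(\mathbb E_\nu e^{(\alpha-1)\Psi}\big)^{1/\alpha}\big(\mathbb E_\nu\phi^q\big)^{1/q}.
$$

By Cauchy–Schwarz, this implies the change-of-measure inequality of Tsipory et al. [18, Lemma 2.2], whose first factor is $(\mathbb E_\nu e^{2(\alpha-1)\Psi})^{1/(2\alpha)}$.

## 4 Related Work

**Bounds from the second law.** The theorem, and the insight that stationarity suffices without mixing, are due to Harel et al. [7]. Their proof rests on Cover's generalized second law [4]. Maurer, Mirzaei and Pontil [12, Section 4.1] give a compact account for $p_0=\nu$ and sharpen the bound for convergent processes. Tsipory et al. [18] extend the divergence bound to Rényi divergences of other orders. Both works still go through the second law, and we know of no earlier proof that avoids it. Dupuis et al. [6] obtain different bounds for Markov algorithms through entropy flows.

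**Importance weights.** Lemma 2.2 is not a new principle. It is essentially the single-stage case of the identity behind Neal's annealed importance sampling [14], known in physics through the work of Jarzynski [10] and Crooks [5]. Replacing the weight by its worst-case value gives the usual argument that a density ratio bounded at time zero stays bounded. That argument appears in [7, Lemma A.3] and in Oberman's maximum-principle bound [15].

**Exponential moments.** Deriving averaged and single-draw bounds from an exponential moment is standard in PAC-Bayes theory [13, 2, 16, 8]; see also [1] for single draws. Clerico et al. [3] prove single-run bounds for deterministic gradient methods that depend on the realized initialization, together with Hessian terms along the trajectory. Integrating over the exponential parameter, as in Lemma 2.3, is the classical method of mixtures [17].

### 4.1 Explicit Comparison of the Proofs

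**Table 1.** What each proof uses. Numbers in the middle column refer to [7].

| Task | Harel et al. [7] | This paper |
|---|---|---|
| Use stationarity | Data processing, and a second law for each of $\mathrm{KL}$ and $D_\infty$ (A.1–A.4) | One display (Lemma 2.2) |
| Pass from $p_\infty$ to $\nu$ | Weighted divergences, chain rules and cancellation of the partition function, for each divergence (2.1, 2.3, B.1) | $e^{-\Psi}\le1$, in the same display |
| Control a fixed predictor | Maurer's moment bound, quoted, and Pinsker's inequality | Hoeffding's lemma and one integral (Lemma 2.3) |
| Averaged bound | A PAC-Bayes theorem, quoted (B.2) | Markov and Jensen applied to (4) |
| Single-run bound | A second PAC-Bayes theorem (B.3) | Markov applied to (4) |

The account in [12] shortens the second row when $p_0=\nu$. It still uses both second laws and both forms of the PAC-Bayes theorem.

### 4.2 Technical Novelty

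Our contribution is to apply the importance weight directly to the exponential of the squared gap. This removes work in three places.

- **No divergence at time $t$ is estimated.** Earlier proofs first bound a divergence of $p_t$, then change measure to turn that bound into a statement about the gap. Lemma 2.2 bounds the required expectation directly, so it replaces both steps.
- **The two parts share one argument.** The divergences in the statement enter only through (2), where they describe the mean and an upper bound of the same random variable $W$.
- **The sample estimate is elementary.** Maurer's bound is proved by reduction to Bernoulli variables and Stirling's formula. The theorem needs only the squared gap, for which Lemma 2.3 suffices.

## 5 Discussion, Limitations, and Future Work

**Summary.** The generalization theorem of [7] follows from two elementary facts. A weight determined at initialization transfers expectations from time $t$ to the base distribution, and the gap of each fixed predictor is sub-Gaussian.

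**Choice of time.** As in [7], the single-run bound holds for a time fixed in advance. It does not cover a time chosen by inspecting the trajectory. The averaged bound holds for all times at once.

**Low temperature and discrete steps.** For CLD with initial loss of order one, the bound is informative only when $\beta=O(N)$. We do not recover the improvements from convergence obtained in [12]. Discretizing CLD also generally destroys (1) for the potential $\beta L_S$. It would be useful to find a corrected weight for discrete steps whose size can be controlled independently of time and dimension.

## Appendix A: Hoeffding's Lemma

We include the textbook proof of the bound of [9] used in Lemma 2.3.

**Lemma A.1.** *If $X$ is the average of $N$ i.i.d. $[0,1]$-valued variables with mean $\mu$, then $\mathbb E\,e^{\lambda(X-\mu)}\le e^{\lambda^2/(8N)}$ for all $\lambda\in\mathbb R$.*

*Proof.* Let $\xi$ be one of the variables and set $\varphi(s)=\ln\mathbb E\,e^{s(\xi-\mu)}$. Then $\varphi(0)=\varphi'(0)=0$, and $\varphi''(s)$ is the variance of $\xi$ under the distribution reweighted proportionally to $e^{s\xi}$. This variance is at most $1/4$, because $|\xi-\tfrac12|\le\tfrac12$. Hence $\varphi(s)\le s^2/8$. By independence,

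$$
\mathbb E\,e^{\lambda(X-\mu)}=e^{N\varphi(\lambda/N)}\le e^{\lambda^2/(8N)}.\qquad\blacksquare
$$
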